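# Short Proofs of Four Theorems on the Lower Semicontinuity of Efficient Point Multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chuong, Yao and Yen gave four sufficient conditions for the efficient points of a Hausdorff upper semicontinuous multifunction to depend lower semicontinuously on the parameter. We reprove all four under the original hypotheses. The first assumes lower semicontinuity, the local containment property and an ordering cone with nonempty interior. We obtain it by testing the containment inclusion at one point that does not depend on the parameter. The other three assume lower semicontinuity relative to the cone, a condition on the unperturbed set, and either local domination or local closedness in a locally compact space. We derive them from one short lemma on sections.

**Key words:** *efficient point multifunction, lower semicontinuity, local containment property, K-local domination property, strictly efficient point*

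**Mathematics Subject Classification:** *49K40, 90C29, 90C31*

## 1 Introduction

This note concerns the persistence of efficient points under perturbation. Throughout, $Y$ is a real Hausdorff topological vector space, $K\subset Y$ is a closed convex cone with $K\cap(-K)=\{0_Y\}$, and $F:P\rightrightarrows Y$ is a multifunction on a topological space $P$. In vector optimization, $F(p)$ is the set of objective values attainable at the parameter $p$.

**Definition 1.1.** The *section* of a set $A\subset Y$ at $y\in A$ is $A\cap(y-K)$. The point $y$ is *efficient* if its section equals $\{y\}$. The set of efficient points of $F(p)$ is denoted by $\mathcal F(p)$, and $\mathcal F$ is called the *efficient point multifunction*.

Continuity properties of such maps were studied by Naccache [8], Tanino and Sawaragi [12], Sterna-Karwat [11], Penot and Sterna-Karwat [9], and Dolecki and El Ghali [6], among others. Bednarczuk [1, 2] obtained the lower semicontinuity of $\mathcal F$ from containment and domination properties; see also her monograph [4]. Chuong, Yao and Yen localized these hypotheses in [5, Theorems 3.2, 4.3, 4.9 and 5.2].

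Our aim is to give simpler proofs of these four theorems. There are three simplifications.

- The proof of [5, Theorem 3.2] rests on a local version of a characterization of containment [3, Prop. 2.2]. That characterization writes points as efficient points plus vectors lying uniformly deep inside $K$, and the proof then follows these decompositions through a case analysis. In Sect. 3 we use neither the characterization nor the decompositions. One fixed point $z$ lies outside $F(p)+K$ for all nearby parameters, and the theorem follows from the definition of containment.
- The proofs of [5, Theorems 4.3, 4.9 and 5.2] each split the unperturbed set into two pieces, enlarge the pieces and separate one of them from a translated cone. One computation, Lemma 4.3 below, replaces all three arguments.
- The proof of [5, Theorem 4.3] also uses subnets and a convergence theorem for normal cones from [10]. We need only the definition of normality and the fact that the sum of a compact set and a closed set is closed.

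The proofs below rely only on elementary properties of topological vector spaces and, in Sect. 5, on Zorn's lemma. Our comparison is with the proofs in [5], which are the only ones we know for these four statements. Results of [1, 2, 3] are quoted as they are reported in [5].

## 2 Preliminaries

Fix $p_0\in P$. A statement holds *for $p$ near $p_0$* if it holds on some neighborhood of $p_0$. We write $\mathcal N(0_Y)$ for the family of neighborhoods of $0_Y$. Each of them contains $W+W$ and $W-W$ for some $W\in\mathcal N(0_Y)$. We use the inclusions $K+K\subset K$ and $\operatorname{int}K+K\subset\operatorname{int}K$ without comment.

**Definition 2.1.** At the point $p_0$, the multifunction $F$ is

(i) *lower semicontinuous* (lsc) if every open set that meets $F(p_0)$ also meets $F(p)$ for $p$ near $p_0$;

(ii) *$(-K)$-lower semicontinuous* ($(-K)$-lsc) if, whenever an open set $O$ meets $F(p_0)$, the set $O-K$ meets $F(p)$ for $p$ near $p_0$;

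(iii) *Hausdorff upper semicontinuous* (H-usc) if, for each $N\in\mathcal N(0_Y)$, one has $F(p)\subset F(p_0)+N$ for $p$ near $p_0$.

Lower semicontinuity of $\mathcal F$ is defined as in (i), the requirement being void if $\mathcal F(p_0)=\emptyset$. We keep the labels of [5] for the two continuity hypotheses:

$(A_1)$ At $p_0$, $F$ is both H-usc and lsc.

$(A_2)$ At $p_0$, $F$ is both H-usc and $(-K)$-lsc.

## 3 Local Containment and Lower Semicontinuity

**Definition 3.1** (see [5, Def. 3.1]). The multifunction $F$ has the *local containment property* (locCP) *uniformly around* $p_0$ if every $y_0\in\mathcal F(p_0)$ admits $V_0\in\mathcal N(0_Y)$ with the following property. For each $W\in\mathcal N(0_Y)$ there is $V\in\mathcal N(0_Y)$ such that, for $p$ near $p_0$,

$$\big[((y_0+V_0)\cap F(p))\setminus(\mathcal F(p)+W)\big]+V\subset\mathcal F(p)+K. \tag{3.1}$$

We read (3.1) in the contrapositive: a point of $(y_0+V_0)\cap F(p)$ that is close to the complement of $F(p)+K$ must be close to $\mathcal F(p)$. It therefore suffices to find one point of that complement near $y_0$.

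**Theorem 3.2** ([5, Theorem 3.2]). *Let $\operatorname{int}K\neq\emptyset$. If $F$ satisfies $(A_1)$ and has* (locCP) *uniformly around $p_0$, then $\mathcal F$ is lsc at $p_0$.*

*Proof.* If $Y=\{0_Y\}$, then $\mathcal F=F$ and we are done. Otherwise $0_Y\notin\operatorname{int}K$, because $K$ is pointed.

Fix $y_0\in\mathcal F(p_0)$ and $W\in\mathcal N(0_Y)$. Take $V_0$ and $V$ as in (3.1), shrinking $V$ so that it is open. By scaling an interior point of $K$, choose $e\in\operatorname{int}K$ with $-e\in V$. Put $z=y_0-e$.

The set $\operatorname{int}K-e$ is a neighborhood of $0_Y$. Since $F$ is H-usc, for $p$ near $p_0$ we have

$$F(p)+K\subset F(p_0)+\operatorname{int}K-e .$$

Efficiency gives $y_0\notin F(p_0)+\operatorname{int}K$, so $z\notin F(p)+K$ for these $p$.

The open set $z-V$ contains $y_0$. Since $F$ is lsc, for $p$ near $p_0$ there is a point

$$y\in F(p)\cap(z-V)\cap\big(y_0+(V_0\cap W)\big).$$

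Then $y+V$ contains $z$, which lies outside $\mathcal F(p)+K$. Hence (3.1) forces $y\in\mathcal F(p)+W$. Thus $\mathcal F(p)$ meets $y_0+W-W$ for $p$ near $p_0$. As $W$ is arbitrary, the theorem follows. □

Taking $V_0=Y$ gives Bednarczuk's result [1, Theorem 4]. The next example shows that the assumption which supplies the vector $e$ cannot be omitted.

**Example 3.3.** Take $P=[0,1]$, $p_0=0$, $Y=\mathbb R^2$ and $K=\{0\}\times\mathbb R_+$. Define

$$F(0)=\{(r+s\sqrt2,\,s)\mid r,s\in\mathbb Q,\ s\ge0\},\qquad F(p)=\mathbb R\times\mathbb R_+\quad(p>0).$$

Since $F(0)$ is a dense subset of every $F(p)$, condition $(A_1)$ holds. No vertical line meets $F(0)$ twice, so $\mathcal F(0)=F(0)$. For $p>0$ we have $\mathcal F(p)=\mathbb R\times\{0\}$. Inclusion (3.1) holds for all $p$, with $V_0=Y$ and with $V$ any open disc about the origin contained in $W$. However, $(0,1)$ is in the closure of $\mathcal F(0)$ and has distance $1$ from $\mathcal F(p)$ for all $p>0$. So $\mathcal F$ is not lsc at $0$.

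## 4 K-local Domination and Lower Semicontinuity

**Definition 4.1** (see [5, Defs. 2.2 and 4.2]). The set $F(p_0)$ has the *domination property* (DP) if $F(p_0)\subset\mathcal F(p_0)+K$. The multifunction $F$ has the *$K$-local domination property* ($K$-locDP) *uniformly around* $p_0$ if every $y_0\in\mathcal F(p_0)$ admits $V_0\in\mathcal N(0_Y)$ such that, for $p$ near $p_0$,

$$(y_0+V_0-K)\cap F(p)\subset\mathcal F(p)+K. \tag{4.1}$$

**Definition 4.2** (see [2]). A point $y_0$ of $A\subset Y$ is *strictly efficient*, written $y_0\in E_1(A|K)$, if for each $W\in\mathcal N(0_Y)$ there is $V\in\mathcal N(0_Y)$ such that

$$A\cap(y_0+V-K)\subset y_0+W. \tag{4.2}$$

In [5] this condition is written as $[(A\setminus(y_0+W))+V]\cap(y_0-K)=\emptyset$, which is (4.2) with $-V$ in place of $V$. A strictly efficient point is efficient, since its section lies in each of its neighborhoods and $Y$ is Hausdorff.

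The strategy of confining a section to a small set and then finding an efficient point in it belongs to the approach of Bednarczuk [1, 2, 4]. The conclusion of the next lemma appears within the proofs of [5], as (4.15), (4.30) and (5.10). Here we obtain it directly from Definition 4.2.

**Lemma 4.3.** *Let $F$ satisfy $(A_2)$, and let $O$ be a neighborhood of a point $y_0\in E_1(F(p_0)|K)$. Then, for $p$ near $p_0$, there is $y\in F(p)$ with $F(p)\cap(y-K)\subset O$.*

*Proof.* Choose $W\in\mathcal N(0_Y)$ with $y_0+W+W\subset O$. Take $V$ as in (4.2) for $A=F(p_0)$, and then $N\in\mathcal N(0_Y)$ with $N\subset W$ and $N-N\subset V$. By $(A_2)$, for $p$ near $p_0$ we have $F(p)\subset F(p_0)+N$, and there is $y\in F(p)\cap(y_0+N-K)$.

Write any $x\in F(p)\cap(y-K)$ as $x=a+n$ with $a\in F(p_0)$ and $n\in N$. Then

$$a=x-n\in y_0+N-N-K\subset y_0+V-K .$$

So $a\in y_0+W$ by (4.2), and $x\in y_0+W+N\subset O$. □

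**Theorem 4.4** ([5, Theorem 4.9]). *Let $\mathcal F(p_0)\subset\operatorname{cl}E_1(F(p_0)|K)$. If $F$ satisfies $(A_2)$ and has* ($K$-locDP) *uniformly around $p_0$, then $\mathcal F$ is lsc at $p_0$.*

*Proof.* An open set $O$ that meets $\mathcal F(p_0)$ contains a point $y_0\in E_1(F(p_0)|K)$. Take $V_0$ as in (4.1) for this point. For $p$ near $p_0$, Lemma 4.3 gives $y\in F(p)$ with

$$F(p)\cap(y-K)\subset O\cap(y_0+V_0).$$

In particular $y\in y_0+V_0$, so $y\in\mathcal F(p)+K$ by (4.1). Thus $\mathcal F(p)$ meets the section at $y$, and hence meets $O$. □

The cone $K$ is called *normal* (see [10]) if the neighborhoods $W$ satisfying $W=(W+K)\cap(W-K)$ form a base at $0_Y$. The next proof starts from the same observation as [5, (4.1)], that all efficient points are strictly efficient, but establishes it without nets.

**Theorem 4.5** ([5, Theorem 4.3]). *Let $K$ be normal, let $F(p_0)$ be closed and have* (DP)*, and let $\operatorname{cl}\mathcal F(p_0)$ be compact. If $F$ satisfies $(A_2)$ and has* ($K$-locDP) *uniformly around $p_0$, then $\mathcal F$ is lsc at $p_0$.*

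*Proof.* By Theorem 4.4, it suffices to show that each $y_0\in\mathcal F(p_0)$ is strictly efficient. By normality, we need to verify (4.2) only when $W=(W+K)\cap(W-K)$. The set

$$C=\operatorname{cl}\mathcal F(p_0)\setminus(y_0+\operatorname{int}W)$$

is a compact subset of $F(p_0)\setminus\{y_0\}$. So $C+K$ is closed, and it omits the efficient point $y_0$. Choose $V\in\mathcal N(0_Y)$ with $V\subset W$ and $(y_0+V)\cap(C+K)=\emptyset$.

Let $a\in F(p_0)\cap(y_0+V-K)$. By (DP) there is $\eta\in\mathcal F(p_0)$ with $a\in\eta+K$. Then $\eta\in y_0+V-K$, so $\eta\notin C$, and therefore $\eta\in y_0+W$. Consequently $a-y_0\in(W+K)\cap(W-K)=W$, which is (4.2). □

If $F(p)\subset\mathcal F(p)+K$ for $p$ near $p_0$, both properties in Definition 4.1 hold. Theorems 4.4 and 4.5 then give [2, Theorems 4.1 and 4.3].

## 5 Local Closedness and Lower Semicontinuity

In the last theorem, compactness takes the place of domination in providing an efficient point of the section.

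**Definition 5.1** (see [5, Def. 5.1]). The multifunction $F$ is *uniformly locally closed around* $p_0$ if every $y_0\in\mathcal F(p_0)$ admits $V_0\in\mathcal N(0_Y)$ such that $F(p)\cap\operatorname{cl}(y_0+V_0)$ is closed for all $p\ne p_0$ near $p_0$.

**Theorem 5.2** ([5, Theorem 5.2]). *Let $Y$ be locally compact and let $\mathcal F(p_0)\subset\operatorname{cl}E_1(F(p_0)|K)$. If $F$ satisfies $(A_2)$ and is uniformly locally closed around $p_0$, then $\mathcal F$ is lsc at $p_0$.*

*Proof.* An open set $O$ that meets $\mathcal F(p_0)$ contains a point $y_0\in E_1(F(p_0)|K)$. Take $V_0$ as in Definition 5.1 and a compact neighborhood $Q$ of $y_0$. For $p\neq p_0$ near $p_0$, Lemma 4.3 gives $y\in F(p)$ with

$$S:=F(p)\cap(y-K)\subset O\cap Q\cap(y_0+V_0).$$

Then $S$ is the intersection of the closed sets $F(p)\cap\operatorname{cl}(y_0+V_0)$ and $y-K$. It contains $y$ and lies in $Q$, so it is nonempty and compact.

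We finish with the classical existence argument (cf. [7, Theorem 6.3]). Order $S$ by setting $u\le v$ when $v-u\in K$. As $t$ runs over a chain in $S$, the nonempty compact sets $S\cap(t-K)$ are nested. They have a common point, which is a lower bound of the chain. By Zorn's lemma, $S$ has a minimal element $\eta$. Since $F(p)\cap(\eta-K)\subset S$, the point $\eta$ is efficient in $F(p)$. Thus $\mathcal F(p)$ meets $O$ for $p\neq p_0$ near $p_0$, and it does so for $p=p_0$ by the choice of $O$. □

The case $Y=\mathbb R^m$ is [5, Corollary 5.4].
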